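\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\FF}{\mathcal F}
\newcommand{\Ad}{\mathcal A}
\newcommand{\Ar}{\mathcal A^{\rho}}
\newcommand{\Nul}{\mathcal N}
\newcommand{\SE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\sc CRRA Utility Maximization under Non-Convex\\[3pt]
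Risk Constraints: Existence and Sharp Conditions}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf Abstract}
\end{center}

\noindent
We ask when an investor with utility $x^p/p$ has an optimal strategy, if her portfolio
proportions must lie in closed, random, possibly non-convex sets that contain the origin.
Returns are given by any semimartingale with a local martingale deflator, and the constraint
sets are assumed to stay closed modulo redundant positions. For $p<0$ an optimal strategy
always exists. For $0<p<1$ it exists whenever the convexified problem has a finite value.
In both cases the optimal strategies are the pointwise maximizers in a Bellman equation.
For $0<p<1$ and It\^o markets with a Brownian filtration we find the exact condition:
every constraint with a finite value admits an optimizer if and only if the unconstrained
conditional value is almost surely finite at each positive time. It follows that
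$p/(2(1-\sqrt p)^2)$ is the smallest order of exponential integrability of the mean--variance
tradeoff that guarantees existence. For $0<p<1$ and a constant constraint set, a finite value
implies existence in every It\^o market if and only if the set is convex.

\bigskip
\begin{flushleft}
{\bf JEL classification:} G11\\
{\bf Mathematics Subject Classification (2020):} 91G10, 93E20, 60H30, 60G44\\
{\bf Keywords:} Bellman equation, BSDE, CRRA preferences, non-convex constraints,
opportunity process, semimartingales.
\end{flushleft}

\section{Introduction}

We consider an investor with CRRA utility $U(x)=x^p/p$, where $p<1$ and $p\neq0$, whose
portfolio has to pass a risk test at every instant. The portfolios that pass form a closed set,
which moves with time and with the state of the market. This set need not be convex. For
instance, when prices can jump, a Value-at-Risk limit may accept two concentrated positions and
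reject their average. Convex duality is then unavailable, and it is not clear that a best
strategy exists.

\medskip
{\bf Existing Research:}
Continuously re-evaluated risk limits were studied by Cuoco, He and Isaenko \cite{CHI}.
Moreno-Bromberg, Pirvu and R\'eveillac \cite{MPR} allow for general closed, time- and
state-dependent acceptance sets. Their main theorem gives an optimal strategy, and expresses the
value through a quadratic BSDE, in an It\^o market with a bounded market price of risk. The
method is that of Hu, Imkeller and M\"uller \cite{HIM}; see also \cite{Mo,CH}. Later BSDE results,
for Brownian or continuous filtrations, replace bounded data by exponential moment conditions
\cite{MW,HLT}. Frei, Mocha and Westray \cite{FMW} examine the limits of this approach in the
unconstrained case.

For general semimartingales, duality gives existence when there are no constraints or the
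constraints are convex \cite{KS99,KS03,LZ}. For closed constraints the closest work is that of
Nutz \cite{NuB}. He derives the Bellman equation of the opportunity process \emph{assuming} that
an optimal strategy exists, and he proves verification theorems that start from a solution of
this equation. For exponential L\'evy models, where the equation is deterministic, he also treats
certain non-convex constraints \cite{NuL}. Recently, \v Cern\'y and Ruf \cite{CR} studied when
the unconstrained maximizer of a local utility integrates the returns. Their argument uses
first-order conditions, which are not available on an arbitrary closed set.

\medskip
{\bf Our Contribution:}
We extend the main theorem of \cite{MPR} to semimartingale returns with jumps, in an arbitrary
filtration. There are two standing assumptions: the market has a local martingale deflator, and
the closed, predictable constraint sets contain the origin and stay closed modulo redundant
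positions. We prove the following.
\begin{enumerate}
\item An optimal strategy exists if $p<0$. It also exists if $0<p<1$ and the convexified problem
has a finite value. In both cases the opportunity process solves the Bellman equation, and every
predictable pointwise maximizer is integrable and optimal (Theorem~\ref{th:main}). Thus, for
terminal wealth, the existence hypothesis of \cite{NuB} becomes a conclusion.
\item Let $0<p<1$ and fix an It\^o market with a Brownian filtration. Every constraint with a
finite value admits an optimizer \emph{if and only if} the unconstrained conditional value is
a.s.\ finite at each time $t>0$ (Theorem~\ref{th:market}). Otherwise existence fails for a
constraint that offers at most two portfolios at a time.
\item Let $0<p<1$ and fix a constant constraint set. A finite value implies existence in every
It\^o market \emph{if and only if} the set is convex (Theorem~\ref{th:convex}).
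\item For $0<p<1$ and an It\^o market with market price of risk $\theta$, existence holds if
$\int_0^T|\theta|^2dt$ has an exponential moment of order $p/(2(1-\sqrt p)^2)$. No smaller order
suffices, even if the value is assumed to be finite (Corollary~\ref{co:moment}).
\end{enumerate}
We use no existence theorem for BSDEs. We start from the value process, show that its drift has
no part beyond the local maximum, and then show that the local maximizer is an integrable strategy.

\medskip
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:analysis} proves the existence
theorem. Section~\ref{sec:ito} treats It\^o markets and contains the two exact conditions.
Section~\ref{sec:example} determines the critical exponential moment. Two technical proofs are
given in the appendix.

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{The Financial Market}
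Let $T<\infty$ and let $(\Omega,\FF,(\FF_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions, with
$\FF_0$ trivial. We take the bond as num\'eraire; a constant interest rate $r$ would only multiply
utilities by $e^{prT}$. The returns of $n$ stocks form an $\R^n$-valued semimartingale $R$ with
$R_0=0$. We write $\zeta\cdot R$ for the stochastic integral, $\SE$ for the stochastic exponential,
a prime for transposition, and $\mathcal P$ for the predictable $\sigma$-algebra. Our reference
for stochastic calculus is \cite{JS}.

Let $(b^R,c,F^R)$ be the differential characteristics of $R$ with respect to a predictable
increasing process $A$ and the truncation $\chi(x)=x\one_{\{|x|\le1\}}$. The abbreviation ``a.e.''
refers to $\PP\otimes dA$. The redundant positions form the linear space
\[
\Nul:=\{y\in\R^n:\ y'b^R=0,\ cy=0,\ F^R(y'x\neq0)=0\},
\]
which is not affected by an equivalent change of measure.

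\subsection{Trading strategies and wealth}
Let $\Ad$ be the set of predictable, $R$-integrable processes $\zeta$ with $\zeta'\Delta R\ge-1$.
The coordinates of $\zeta$ are the fractions of wealth held in the stocks. No moment condition is
imposed. One unit of capital grows to $X^\zeta:=\SE(\zeta\cdot R)$. For stopping times $S\le\tau$
we put
\[
X^\zeta_{S,\tau}:=\SE(\zeta\one_{(S,T]}\cdot R)_\tau .
\]
Wealth is absorbed at zero at the first time when $\zeta'\Delta R=-1$. We call this \emph{ruin}.

\begin{assumption}\label{ass:defl}
There is a strictly positive local martingale $D$ with $D_0=1$ such that $DX^\zeta$ is a local
martingale for every $\zeta\in\Ad$.
\end{assumption}

\noindent
Such a \emph{deflator} exists if and only if there is no unbounded profit with bounded risk
\cite{TS}. An equivalent martingale measure is not required.

\subsection{The risk constraints}
Let $\rho_t(\omega,y)$ be the risk assigned to the portfolio $y$, and let $K$ be a predictable
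risk limit. The constraint sets are
\[
C_t(\omega):=\{y\in\R^n:\ \rho_t(\omega,y)\le K_t(\omega)\}.
\]

\begin{assumption}\label{ass:C}
The function $\rho$ is $\mathcal P\otimes\mathcal B(\R^n)$-measurable and lower semicontinuous in
$y$, and $0\in C$. Moreover, $C+\Nul$ is closed a.e.
\end{assumption}

\noindent
The Carath\'eodory risk functionals of \cite{MPR} are covered. So is every predictable,
closed-valued correspondence containing the origin, by taking $\rho=\dist(\cdot,C)$ and $K=0$.
The last requirement is the closedness condition of \cite{CS}. It holds if $C$ is bounded, or if
no asset is redundant, as in \cite{MPR}. It cannot be dropped even for convex cones and constant
coefficients \cite[Example 3.5]{NuL}. Below, a \emph{constraint} is always one that satisfies
Assumption~\ref{ass:C}.

\begin{remark}
Let $R^i_t=\mu t-\frac12\Pi^i_t$, $i=1,2$, where $\mu>0$ and the $\Pi^i$ are independent Poisson
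processes of intensity $\lambda$. Accept $y$ if, when it is held for a period $\delta$, the relative
loss exceeds $K$ with probability at most $\alpha$. Suppose that
$1-e^{-\lambda\delta}\le\alpha<1-e^{-2\lambda\delta}$ and $0\le K<1-\frac34e^{\mu\delta}$. Then
$(1,0)$ and $(0,1)$ are accepted, and their midpoint is not. This is the familiar failure of
convexity of Value at Risk \cite{ADEH}.
\end{remark}

\subsection{The optimization problem}
Let $\Ar$ be the set of $C$-valued elements of $\Ad$, and set $U(0)=-\infty$ if $p<0$. The problem is
to attain
\begin{equation}\label{eq:problem}
v(x):=\sup_{\zeta\in\Ar}\E\big[U(xX^\zeta_T)\big],\qquad x>0 .
\end{equation}
By homogeneity we may take $x=1$. The value is finite if $p<0$. For $0<p<1$ we also use the
\emph{convexified value}
\[
\bar v:=\sup\big\{\E[U(X)]:\ X\in\operatorname{conv}\{X^\zeta_T:\zeta\in\Ar\}\big\}.
\]
This is the value for a firm that divides its capital among finitely many traders, each of whom
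obeys the constraint. A convex combination $X=\sum_iw_iX^{\zeta^i}$ is the wealth process of the
proportions $\sum_iw_iX^{\zeta^i}_-\zeta^i/X_-$. Hence $\bar v$ is at most the value under the
constraint $\operatorname{conv}C$, and in particular at most the unconstrained value.

\section{Analysis}\label{sec:analysis}

Throughout this section Assumptions~\ref{ass:defl} and~\ref{ass:C} hold and $v$ is finite.
We begin with the opportunity process of \cite{NuO}. Since we allow ruin, a proof is included in
Appendix~\ref{app}.

\begin{lemma}\label{le:L}
There is a c\`adl\`ag process $L$ with $\inf_tL_t>0$ a.s.\ and $L_T=1$ such that, for all stopping
times $S\le\tau$,
\begin{equation}\label{eq:dpp}
L_S/p=\esssup_{\zeta\in\Ar}\E\big[L_\tau U(X^\zeta_{S,\tau})\,\big|\,\FF_S\big].
\end{equation}
It is a supermartingale if $p>0$ and a bounded submartingale if $p<0$. For every $S$ and $\eps>0$,
some $\zeta\in\Ar$ is $\eps$-optimal at $S$, in the sense that
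$\big|\E[(X^\zeta_{S,T})^p|\FF_S]-L_S\big|\le\eps L_S$.
\end{lemma}

The multiplicative decomposition \cite[II.8.21]{JS} gives
\begin{equation}\label{eq:mult}
L=L_0\,N/G,\qquad G=\SE(pH)>0 .
\end{equation}
Here $N$ is a strictly positive local martingale with $N_0=1$. For either sign of $p$, the process
$H$ is predictable and nondecreasing, with $H_0=0$. After enlarging $A$, which does not affect
Assumption~\ref{ass:C}, we have $H=\eta\cdot A$ with $\eta\ge0$.

Choose increasing stopping times $\tau_k$ with $\PP(\tau_k=T)\to1$ such that $N^{\tau_k}$ is a
martingale and $G$ and $1/G$ are bounded on $[0,\tau_k]$. Define $\PP_k\sim\PP$ by
$d\PP_k=N_{\tau_k}d\PP$, and write $\E_k$ for its expectation. These measures are local versions of
the opportunity-neutral measure of \cite{CK}. They are consistent, so by Girsanov's theorem there
is one triplet $(b,c,F)$ that gives the $\PP_k$-characteristics of $R$ on $[0,\tau_k]$ for every
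$k$. As in \cite{NuB}, up to normalization, define the \emph{local utility}
\begin{equation}\label{eq:g}
g(y):=y'b-\frac{1-p}2\,y'cy+\int\big(U(1+y'x)-U(1)-y'\chi(x)\big)F(dx)
\end{equation}
if $F(y'x<-1)=0$, and $g(y):=-\infty$ otherwise. Locally uniformly in $y$, the integrand is bounded
by a multiple of $1\wedge|x|^2$, from below if $p>0$ and from above if $p<0$. So $g$ is well defined
and $\mathcal P\otimes\mathcal B(\R^n)$-measurable, and $g(0)=0$.

If a predictable $\zeta$ satisfies $g(\zeta)>-\infty$ a.e., the compensation formula gives
$\zeta'\Delta R\ge-1$, with strict inequality if $p<0$. Our aim is the \emph{Bellman equation}
\begin{equation}\label{eq:bellman}
\eta=\max_{y\in C}g(y)\quad\text{a.e.}
\end{equation}

Let $\zeta\in\Ar$, with $\zeta'\Delta R>-1$ if $p<0$. It\^o's formula gives
$(X^\zeta)^p=\SE(p\Theta^\zeta)$, where
\[
\Theta^\zeta:=\zeta\cdot R-\frac{1-p}2(\zeta'c\zeta)\cdot A
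+\sum\big(U(1+\zeta'\Delta R)-U(1)-\zeta'\Delta R\big).
\]
By \cite[II.2.29]{JS}, $\Theta^\zeta$ is special under $\PP_k$ on $[0,\tau_k]$ if and only if
$g(\zeta)$ is $A$-integrable there, and its compensator is then $g(\zeta)\cdot A$. For a stopping
time $S$ and $t\ge S$, put $\Xi^{\zeta,S}_t:=(X^\zeta_{S,t})^pG_S/G_t$. Integration by parts yields
\begin{equation}\label{eq:Xi}
d\Xi^{\zeta,S}=\frac{p\,\Xi^{\zeta,S}_-}{1+p\Delta H}\,\big(d\Theta^\zeta-\eta\,dA\big).
\end{equation}
For $S\le\tau\le\tau_k$, Bayes' rule yields
\begin{equation}\label{eq:bayes}
\E_k\big[\Xi^{\zeta,S}_\tau\,\big|\,\FF_S\big]
=\E\big[L_\tau(X^\zeta_{S,\tau})^p\,\big|\,\FF_S\big]/L_S .
\end{equation}

\begin{lemma}\label{le:drift}
Let $S\le\tau_k$, $\zeta\in\Ar$ and $\Xi=\Xi^{\zeta,S}$. If $p<0$, suppose that
$\E_k[\Xi_{\tau_k}]<\infty$. Then $g(\zeta)\le\eta$ a.e.\ on $(S,\tau_k]\cap\{\Xi_->0\}$, and
\begin{equation}\label{eq:loss}
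\E_k\Big[\int_{(S,\tau_k]}\frac{\Xi_-}{1+p\Delta H}\big(\eta-g(\zeta)\big)\,dA\Big]
\le\frac{1-\E_k[\Xi_{\tau_k}]}p .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dpp} and \eqref{eq:bayes}, $\Xi/p$ is a $\PP_k$-supermartingale on $[S,\tau_k]$. Up to
and including the ruin time, $1/\Xi_-$ is locally bounded, so \eqref{eq:Xi} shows that
$\Theta^\zeta$ is special there. The integral in \eqref{eq:loss} is therefore the increasing process
in the Doob--Meyer decomposition of $\Xi/p$. Both claims follow.
\end{proof}

The next result is proved in Appendix~\ref{app}.

\begin{proposition}\label{pr:local}
There is a predictable $C$-valued process $\zeta^*$ with $0\le g(\zeta^*)=\max_Cg\le\eta$ a.e.
\end{proposition}

\noindent
We call any such process a \emph{local maximizer}. It remains to show that $g(\zeta^*)=\eta$ and
that $\zeta^*$ is $R$-integrable. For $p>0$ both steps use the condition
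\begin{equation}\tag{U}\label{U}
\text{for every $k$, the family $\{(X^\zeta_{\tau_k})^p:\zeta\in\Ar\}$ is uniformly integrable
under $\PP_k$.}
\end{equation}
Since $0\in C$, this family contains every $(X^\zeta_{S,\tau})^p$ with $S\le\tau\le\tau_k$.
The argument for part (a) below is taken from \cite{KS03}.

\begin{lemma}\label{le:UI}
Let $0<p<1$.
\begin{enumerate}
\item[(a)] If $\mathcal X$ is a convex set of nonnegative random variables and
$\sup_{X\in\mathcal X}\E[X^p]<\infty$, then $\{X^p:X\in\mathcal X\}$ is uniformly integrable.
\item[(b)] If $\{(X^\zeta_T)^p:\zeta\in\Ar\}$ is uniformly integrable, then so is the family of all
$L_\tau(X^\zeta_\tau)^p$, where $\zeta\in\Ar$ and $\tau$ is a stopping time. In particular
\eqref{U} holds.
\item[(c)] If $R$ is continuous, the $\tau_k$ can be chosen so that \eqref{U} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise there are $\delta>0$, elements $X_i\in\mathcal X$ and disjoint events $B_i$ with
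$\E[X_i^p\one_{B_i}]\ge\delta$. Then $\E[(l^{-1}\sum_{i\le l}X_i)^p]\ge l^{1-p}\delta\to\infty$.

(b) Let $\tilde\zeta$ follow $\zeta$ until $\tau$, and a $\frac12$-optimal strategy afterwards. Then
$L_\tau(X^\zeta_\tau)^p\le2\,\E[(X^{\tilde\zeta}_T)^p|\FF_\tau]$, which gives the first claim.
Condition \eqref{U} follows from \eqref{eq:mult}, because $G_{\tau_k}$ is bounded.

(c) The process $D/N^{\tau_k}=\SE(M)$ is a deflator under $\PP_k$. Since $[R,M]=[R,M^c]$, where
$M^c$ is the continuous martingale part, $\SE(M^c)$ is a deflator too. Let $\tau_k'$ be the minimum
of $\tau_k$ and the first time $\SE(M^c)$ reaches a level $\eps_k\in(0,1)$, chosen so that
$\PP(\tau_k'<\tau_k)\le2^{-k}$. Then $\E_k[X^\zeta_\tau]\le1/\eps_k$ for all $\tau\le\tau_k'$, so the
$p$-th powers are bounded in $L^{1/p}(\PP_k)$. Now replace $\tau_k$ by $\inf_{l\ge k}\tau_l'$.
\end{proof}

\begin{proposition}\label{pr:bellman}
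If $p<0$, or if $0<p<1$ and \eqref{U} holds, then \eqref{eq:bellman} holds.
\end{proposition}

\begin{proof}
Fix $k$ and write $\tau=\tau_k$. The process $J:=(\eta-g(\zeta^*))\one_{[0,\tau]}\cdot A$ is
predictable and nondecreasing, and we must show that it vanishes. Let $S\le\tau$, let $\zeta^j$ be
$1/j$-optimal at $S$, and put $\Xi^j=\Xi^{\zeta^j,S}$. By \eqref{eq:dpp} and \eqref{eq:bayes},
\begin{equation}\label{eq:near}
\big|\E_k[\Xi^j_\tau|\FF_S]-1\big|\le1/j .
\end{equation}
We have $g(\zeta^j)\le g(\zeta^*)$, and $1+p\Delta H=G/G_-$ is bounded on $[0,\tau]$. So
\eqref{eq:loss} implies
\begin{equation}\label{eq:inf}
(J_\tau-J_S)\inf_{S\le t\le\tau}\Xi^j_t\longrightarrow0\quad\text{in probability.}
\end{equation}

Let $p<0$ and take $S=0$. The maximal inequality for the supermartingales $DX^{\zeta^j}$ shows that
$\sup_tX^{\zeta^j}_t$ is bounded in probability. Hence $\inf_{t\le\tau}\Xi^j_t$ is bounded away from
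zero in probability, and $J_\tau=0$.

Let $0<p<1$. Now nearly optimal strategies may be ruined, so we need to vary $S$. Because $\Xi^j$ is
a nonnegative supermartingale,
\[
\PP_k\Big(\inf_{S\le t\le\tau}\Xi^j_t<\eps,\ \Xi^j_\tau>\delta\Big)\le\eps/\delta .
\]
Together with \eqref{eq:inf}, this gives $\Xi^j_\tau\to0$ in probability on $\{J_\tau>J_S\}$. Define
\[
w(\delta):=\sup\big\{\E_k[(X^\zeta_\tau)^p\one_B]:\ \zeta\in\Ar,\ \PP_k(B)\le\delta\big\}.
\]
By \eqref{U}, $w(0+)=0$, and the variables $\Xi^j_\tau\le(X^{\zeta^j}_{S,\tau})^p$ are uniformly
integrable. Using \eqref{eq:near}, we obtain for all $S\le\tau$ and $B\in\FF_S$
\begin{equation}\label{eq:key}
\PP_k(B)=\lim_j\E_k[\Xi^j_\tau\one_B]\le w\big(\PP_k(B\cap\{J_\tau=J_S\})\big).
\end{equation}

Suppose that $J$ jumps. Then there is a predictable time $\nu>0$ such that $B=\{\nu<\infty\}$ has
positive probability, and $\nu\le\tau$ and $\Delta J_\nu>0$ on $B$. Let $(S_i)$ announce $\nu$. Since
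$B\in\FF_{\nu-}=\bigvee_i\FF_{S_i}$, there are $B_i\in\FF_{S_i}$ with $\PP_k(B_i\triangle B)\to0$.
As $B\subset\{S_i<\tau\}$, we may assume that $B_i\subset\{S_i<\tau\}$, so that
$B_i\in\FF_{S_i\wedge\tau}$. On $B$ we have $J_\tau>J_{S_i\wedge\tau}$. Therefore \eqref{eq:key} gives
$\PP_k(B_i)\le w(\PP_k(B_i\setminus B))\to0$, a contradiction.

Thus $J$ is continuous. Put $S=\inf\{t:J_t>0\}\wedge\tau$ and $B=\{S<\tau\}$. Then $J_S=0$, and
$J_\tau>0$ on $B$. By \eqref{eq:key}, $\PP_k(B)=0$. Hence $J_\tau=J_S=0$.
\end{proof}

For the integrability of $\zeta^*$ we use two facts about the semimartingale (\'Emery) topology,
which is invariant under equivalent changes of measure.
\begin{itemize}
\item A predictable $\zeta$ is $R$-integrable if and only if
$\zeta\one_{\{|\zeta|\le j\}}\cdot R$ is a Cauchy sequence in this topology \cite{CMS,SC}.
\item Burkholder's inequality \cite{Me}: if $V$ is a martingale or a nonnegative supermartingale and
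$\phi$ is predictable with $|\phi|\le1$, then
$\lambda\,\PP(\sup_t|\phi\cdot V_t|>\lambda)\le c_0\sup_t\E|V_t|$, with a universal constant $c_0$.
\end{itemize}
Passing in this way from the terminal values of supermartingales to \'Emery convergence is an idea
of Kardaras \cite{Ka}.

\begin{proposition}\label{pr:int}
If $p<0$, or if $0<p<1$ and \eqref{U} holds, then every local maximizer $\zeta^*$ belongs to $\Ar$.
\end{proposition}

\begin{proof}
Since $g(\zeta^*)\ge0$, only $R$-integrability is in question. Fix $k$, work under $\PP_k$, and stop
all processes at $\tau=\tau_k$. Take any integers $j_i\le l_i$ with $j_i\to\infty$, and put
\[
\zeta^i:=\zeta^*\one_{\{j_i<|\zeta^*|\le l_i\}}\in\Ar,\qquad X^i:=X^{\zeta^i}.
\]
It suffices to show that $\zeta^i\cdot R\to0$ in the \'Emery topology.

\emph{Step 1: two inequalities.} Since $0\le g(\zeta^i)\le\eta$, the process $U(X^i)$ is a local
submartingale. By \eqref{U} if $p>0$, and by Fatou's lemma if $p<0$,
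\begin{equation}\label{eq:gain}
\E_k[U(X^i_\tau)]\ge U(1).
\end{equation}
Write the $\PP_k$-deflator $D/N$ as $\SE(M)$. The stochastic logarithm of the strictly positive local
martingale $X^{\zeta^i/2}\SE(M)$ is a local martingale. Hence so is
$Q^i:=\zeta^i\cdot R+[\zeta^i\cdot R,M]$. Put $M^i:=\one_{\{|\zeta^*|>j_i\}}\cdot M$. By Yor's formula,
\[
V^i:=X^i\SE(M^i)=\SE(Q^i+M^i)
\]
is a nonnegative local martingale, so $\E_k[V^i_\tau]\le1$. By dominated convergence, both $M^i$ and
$\log\SE(M^i)=\one_{\{|\zeta^*|>j_i\}}\cdot\log\SE(M)$ tend to $0$ in the \'Emery topology.

\emph{Step 2: terminal values.} Choose $\eps_i\to0$ such that the events
$B_i=\{\SE(M^i)_\tau\ge1-\eps_i\}$ satisfy $\PP_k(B_i)\to1$. The function
$\psi(x)=U(1)+x-1-U(x)$ is nonnegative, and it is bounded away from zero outside each neighbourhood
of $1$. By Step 1,
\[
\E_k[\psi(X^i_\tau)\one_{B_i}]\le(U(1)-1)\PP_k(B_i)+\frac1{1-\eps_i}-U(1)
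+\E_k[U^+(X^i_\tau)\one_{B_i^c}].
\]
The last term vanishes if $p<0$, and tends to zero by \eqref{U} if $p>0$. So the right side tends to
zero. Thus $X^i_\tau\to1$ and $V^i_\tau\to1$ in probability. As $\E_k[V^i_\tau]\le1$, it follows that
$V^i_\tau\to1$ in $L^1(\PP_k)$.

\emph{Step 3: \'Emery convergence.} Write
\[
V^i_t-1=\E_k[V^i_\tau-1|\FF_t]+\big(V^i_t-\E_k[V^i_\tau|\FF_t]\big).
\]
The first term is a martingale, the second is a nonnegative supermartingale, and both tend to zero in
$L^1$ uniformly in $t$. Burkholder's inequality gives $V^i\to1$ in the \'Emery topology. In particular
$\PP_k(\inf_tV^i_t\ge\frac12)\to1$. On this event $Q^i+M^i=(V^i_-\vee\frac12)^{-1}\cdot V^i$, so
$Q^i\to0$ in the \'Emery topology. Finally,
\[
\zeta^i\cdot R=Q^i-[Q^i,\widehat M],\qquad
\widehat M:=M-\sum\frac{(\Delta M)^2}{1+\Delta M}.
\]
Since $[Q^i,Q^i]_\tau\to0$ in probability, the Kunita--Watanabe inequality shows that the total
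variation of $[Q^i,\widehat M]$ tends to zero in probability. Hence $\zeta^i\cdot R\to0$.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:defl} and~\ref{ass:C} hold, together with one of the following:
\begin{enumerate}
\item[(i)] $p<0$;
\item[(ii)] $0<p<1$ and $\{(X^\zeta_T)^p:\zeta\in\Ar\}$ is uniformly integrable, which is the case
if $\bar v<\infty$;
\item[(iii)] $0<p<1$, $v$ is finite and $R$ is continuous.
\end{enumerate}
Then $v(x)=U(x)L_0$, the Bellman equation \eqref{eq:bellman} holds, local maximizers exist, and all of
them belong to $\Ar$.

In cases {\rm(i)} and {\rm(ii)}, a strategy $\zeta\in\Ar$ is optimal if and only if
\begin{equation}\label{eq:opt}
g(\zeta)=\max_Cg\quad\text{a.e.\ on }\{X^\zeta_->0\}.
\end{equation}
In particular, Problem \eqref{eq:problem} has a solution in these two cases.

In case {\rm(iii)}, $\zeta\in\Ar$ is optimal if and only if \eqref{eq:opt} holds and the resulting
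local martingale $L(X^\zeta)^p$ is a martingale.
\end{theorem}

\begin{proof}
The first assertions follow from Lemmas~\ref{le:L} and~\ref{le:UI} and from
Propositions~\ref{pr:local}, \ref{pr:bellman} and~\ref{pr:int}.

If $\zeta$ is optimal, the supermartingale $L\,U(X^\zeta)$ has constant expectation and is a
martingale. Then $\E_k[\Xi^{\zeta,0}_{\tau_k}]=1$ for all $k$, and \eqref{eq:loss} gives
\eqref{eq:opt}.

Conversely, assume \eqref{eq:opt}. If $p<0$, this excludes ruin. By \eqref{eq:bellman} and
\eqref{eq:Xi}, $\Xi^{\zeta,0}$ is a $\PP_k$-local martingale on $[0,\tau_k]$ for every $k$. Hence
$L(X^\zeta)^p=L_0N\Xi^{\zeta,0}$ is a nonnegative $\PP$-local martingale. It follows that
$\E[(X^\zeta_T)^p]\le L_0$, which is optimality when $p<0$. When $p>0$, $\zeta$ is optimal as soon as
this local martingale is a martingale. In case (ii) it is one, by Lemma~\ref{le:UI}(b).
\end{proof}

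\section{It\^o Markets}\label{sec:ito}

By an \emph{It\^o market} we mean $dR=\mu\,dt+\sigma\,dW$, where $W$ is an $m$-dimensional Brownian
motion, $\mu$ and $\sigma$ are predictable, $\sigma$ has $n$ independent rows, and
\[
\theta:=\sigma'(\sigma\sigma')^{-1}\mu\quad\text{satisfies}\quad
\int_0^T|\theta_t|^2dt<\infty\ \text{ a.s.}
\]
Then $D=\SE(-\theta\cdot W)$ is a deflator and no position is redundant. We call the market
\emph{Brownian} if the filtration is the augmented filtration of $W$.

\subsection{The quadratic BSDE}
For $z\in\R^m$ put $\tilde z:=\sigma'(\sigma\sigma')^{-1}(\mu+\sigma z)/(1-p)$. The equation of
\cite{MPR}, with $r=0$, is
\begin{equation}\label{eq:bsde}
dY=Z\,dW-\Big(\frac12|Z|^2+\frac{p(1-p)}2\big(|\tilde Z|^2-\dist(\tilde Z,\sigma'C)^2\big)\Big)dt,
\qquad Y_T=0 .
\end{equation}
A solution is only required to satisfy $\int_0^T|Z|^2dt<\infty$ a.s.

\begin{corollary}\label{co:bsde}
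Consider a Brownian It\^o market and a constraint with $v$ finite. Then $Y=\log L$ is the smallest
solution of \eqref{eq:bsde}, and $v(x)=U(x)e^{Y_0}$. The local maximizers are the predictable
$C$-valued $\zeta$ for which $\sigma'\zeta$ is a.e.\ a nearest point to $\tilde Z$ in $\sigma'C$.
They are optimal if $p<0$, or if $0<p<1$ and $\bar v<\infty$.
\end{corollary}

\begin{proof}
Write $N=\SE(Z\cdot W)$. Then $b\,dA=(\mu+\sigma Z)dt$, and so
\[
g(y)\,dA=\tfrac{1-p}2\big(|\tilde Z|^2-|\sigma'y-\tilde Z|^2\big)dt .
\]
Theorem~\ref{th:main} and \eqref{eq:mult} give everything except minimality, for which we argue as in
\cite{NuB}. For any solution $(Y,Z)$ and any $\zeta\in\Ar$,
\[
e^Y(X^\zeta)^p=e^{Y_0}\,\SE\big((Z+p\sigma'\zeta)\cdot W\big)
\exp\Big(-\tfrac{p(1-p)}2\int\big(|\sigma'\zeta-\tilde Z|^2-\dist(\tilde Z,\sigma'C)^2\big)dt\Big).
\]
If $p>0$, this is a supermartingale for every $\zeta$. If $p<0$, it is a supermartingale for a
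predictable nearest-point selection, which lies in $\Ar$ because $|\sigma'\zeta|\le2|\tilde Z|$.
In both cases $e^Y\ge L$.
\end{proof}

\subsection{An exact condition on the market}
For $0<p<1$ and a stopping time $S$, the \emph{unconstrained} conditional value is described by
\[
\bar L_S:=\esssup_{\zeta\in\Ad}\E\big[(X^\zeta_{S,T})^p\,\big|\,\FF_S\big]\in[1,\infty].
\]

\begin{theorem}\label{th:market}
Let $0<p<1$. For a Brownian It\^o market the following are equivalent:
\begin{enumerate}
\item[(a)] every constraint with a finite value admits an optimal strategy;
\item[(b)] every constraint of the form $C_t=\{0,y_t\}$, with $y$ predictable, that has a finite
value admits an optimal strategy;
\item[(c)] $\bar L_t<\infty$ a.s.\ for every $t\in(0,T]$.
\end{enumerate}
\end{theorem}

\noindent
The proof produces a strict local martingale by stopping at a linear boundary. This device is
classical; see \cite{DS,FMW} for related uses. Here it has to be fitted into a given market.

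\begin{proof}
Clearly (a) implies (b).

\emph{{\rm(c)} implies {\rm(a)}.} Let $v$ be finite and let $X$ be the wealth process of a local
maximizer. By Theorem~\ref{th:main}(iii), $LX^p$ is a local martingale. Fix $t>0$ and put
$B_i=\{\bar L_t\le i\}$. Lemma~\ref{le:UI}(a) applies to the convex set
$\{\one_{B_i}X^\zeta_{t,T}:\zeta\in\Ad\}$. As in the proof of Lemma~\ref{le:UI}(b), the local martingale
$(\one_{B_i}L_s(X_s/X_t)^p)_{s\ge t}$ is then of class (D). Letting $i\to\infty$ gives
$\E[X_T^p|\FF_t]=L_tX_t^p$. By Fatou's lemma as $t\downarrow0$, $\E[X_T^p]\ge L_0$. So the strategy is
optimal.

\emph{{\rm(b)} implies {\rm(c)}.} Suppose that $\PP(\bar L_{t_0}=\infty)>0$ for some $t_0>0$;
necessarily $t_0<T$. We first build a problem without a solution on an interval $[0,\nu]$, with a
random weight $\xi\ge1$ attached to terminal utility. We then use the infinite value after $\nu$ to
make $\xi$ the continuation value.

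\emph{Step 1: localization.} Let $\pi_t=\PP(\bar L_{t_0}=\infty|\FF_t)$, a continuous martingale, and
\[
S:=t_0\wedge\inf\{t:\ \pi_t\le\pi_0/2\ \text{ or }\ D_t\notin(\tfrac12,2)\}>0 .
\]
For a stopping time $\nu\le S$, holding the bond until $t_0$ gives
$\bar L_\nu\ge\E[\bar L_{t_0}|\FF_\nu]$. Since $\pi_\nu>0$,
\begin{equation}\label{eq:infinite}
\bar L_\nu=\infty\quad\text{a.s.}
\end{equation}
Let $d\PP^0=D_S\,d\PP$, with expectation $\E^0$, and let $\sigma_1$ be the first row of $\sigma$. Then
$dB:=|\sigma_1|^{-1}\sigma_1(dW+\theta\one_{[0,S]}dt)$ defines a scalar $\PP^0$-Brownian motion. On
$[0,S]$, holding the proportion $a/|\sigma_1|$ in the first stock gives the wealth $\SE(a\cdot B)$.

\emph{Step 2: the weighted problem.} Put $q=p/(1-p)$ and $d=(\log4)/q$. Let $\nu_0=0$. Given $\nu_j$,
let $\ell_j$ be the first of the numbers $2^{-i}t_0$, $i>j$, for which
\begin{equation}\label{eq:stage}
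\PP^0(\nu_j<S\le\nu_j+\ell_j\,|\,\FF_{\nu_j})\le4^{-j-3}e^{-(1+2q)^2}.
\end{equation}
It exists because these conditional probabilities tend to zero as $i\to\infty$, and it is
$\FF_{\nu_j}$-measurable. Set $\nu_{j+1}=\nu_j+\ell_j$ and $\nu_\infty=\lim_j\nu_j\le t_0$. On
$[0,\nu_\infty)$ define
\[
z:=\sum_j\ell_j^{-1/2}\one_{(\nu_j,\nu_{j+1}]},\qquad u:=\int z^2dt,\qquad\beta:=z\cdot B .
\]
Then $u_{\nu_j}=j$, and $\beta$ is a $\PP^0$-Brownian motion in the clock $u\in[0,\infty)$. Hence
\[
\nu:=S\wedge\inf\{t<\nu_\infty:\ \beta_t\le(1+q/2)u_t-d\}
\]
satisfies $\nu<\nu_\infty$ a.s. Further put
\[
\eps:=\frac1{2(1+u)^2},\qquad a:=\frac{2(1-\eps)z}{1-p},\qquad
f:=az-\frac{1-p}2a^2=\frac{2\eps(1-\eps)z^2}{1-p}.
\]
Then $f>0$ on $(0,\nu_\infty)$, and
\begin{equation}\label{eq:f}
qz\le pa\le2qz,\qquad p\int_{\nu_j}^{\nu_\infty}f\,dt\le\frac q{1+j}.
\end{equation}
Let $\Lambda:=\SE(z\cdot B)_\nu\exp(-p\int_0^\nu f\,dt)$. Since $\beta_\nu\ge(1+q/2)u_\nu-d$, we have
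$\Lambda\ge e^{-d-q}$. So the $\FF_\nu$-measurable weight
\[
\xi:=2e^{d+q}D_\nu\Lambda
\]
is at least $1$. On $(0,\nu]$ take the constraint $\{0,(a/|\sigma_1|)e_1\}$, where $e_1$ is the first
unit vector. A strategy is then a predictable set $\Gamma$, with wealth
$X^\Gamma=\SE(a\one_\Gamma\cdot B)$. With $\SE^\Gamma:=\SE((z+pa\one_\Gamma)\cdot B)$, a direct
computation gives
\begin{equation}\label{eq:weighted}
\frac{\E[\xi(X^\Gamma_\nu)^p]}{2e^{d+q}}=\E^0[\Lambda(X^\Gamma_\nu)^p]
=\E^0\Big[\SE^\Gamma_\nu\exp\Big(-p\int_0^\nu f\one_{\Gamma^c}\,dt\Big)\Big]\le1 .
\end{equation}

\emph{Step 3: the supremum in \eqref{eq:weighted} is $1$ and is not attained.} By Novikov's criterion,
$d\QQ_l=\SE^\Gamma_{\nu_l}d\PP^0$ is a probability measure, and
\[
\E^0[\SE^\Gamma_\nu]=1-\lim_l\QQ_l(\nu>\nu_l).
\]
Under $\QQ_l$, in the clock $u\in[0,l]$, the process $\beta$ is a Brownian motion with drift
$1+(pa/z)\one_\Gamma$.

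First take $\Gamma=(0,\nu_j]$. The total drift up to $\nu_l$ is at most $l+2qj$, whereas $\nu>\nu_l$
requires $\beta_{\nu_l}>(1+q/2)l-d$. So $\QQ_l(\nu>\nu_l)\to0$ and $\E^0[\SE^\Gamma_\nu]=1$. By
\eqref{eq:f}, the quantity \eqref{eq:weighted} is at least $e^{-q/(1+j)}$. Its supremum is therefore $1$.

Since $f>0$, the value $1$ can only be attained if $\Gamma$ covers $(0,\nu]$ up to a null set. So take
$\Gamma=(0,\nu_\infty)$. The drift is now at least $1+q$, and the $\QQ_l$-probability of reaching the
linear boundary by time $\nu_l$ is at most $e^{-qd}=\frac14$. The conditional second moment of
$\SE^\Gamma_{\nu_{j+1}}/\SE^\Gamma_{\nu_j}$ given $\FF_{\nu_j}$ is at most $e^{(1+2q)^2}$. Hence
\eqref{eq:stage} and the Cauchy--Schwarz inequality give
\[
\QQ_l(S\le\nu_l)=\sum_{j<l}\QQ_l(\nu_j<S\le\nu_{j+1})\le\sum_{j\ge0}2^{-j-3}=\tfrac14 .
\]
Thus $\QQ_l(\nu>\nu_l)\ge\frac12$ for all $l$, and $\E^0[\SE^\Gamma_\nu]\le\frac12$. The supremum is not
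attained.

\emph{Step 4: realizing the weight.} By \eqref{eq:infinite} there are $\zeta^i\in\Ad$ with
$\sup_i\E[(X^{\zeta^i}_{\nu,T})^p|\FF_\nu]=\infty$ a.s. Switch $\zeta^i$ off when
$\int_\nu^\cdot(|\sigma'\zeta^i|^2+|\theta|^2)dt$ reaches an integer $l$. By Fatou's lemma the supremum
over $(i,l)$ is still infinite. Choosing $(i,l)$ in an $\FF_\nu$-measurable way, we obtain
$\zeta\in\Ad$ and a finite $\FF_\nu$-measurable $\kappa$ with
\[
\E[(X^\zeta_{\nu,T})^p|\FF_\nu]\ge\xi,\qquad
\int_\nu^T\big(|\sigma'\zeta|^2+|\theta|^2\one_{\{\zeta\ne0\}}\big)dt\le\kappa .
\]
For $\FF_\nu$-measurable $\lambda$ with values in $[0,1]$, let
\[
V(\lambda):=\esssup_{\Gamma\in\mathcal P}
\E\big[(X^{\lambda\zeta\one_\Gamma}_{\nu,T})^p\,\big|\,\FF_\nu\big].
\]
This is the conditional value under the constraint $\{0,\lambda\zeta\}$. Put
$I=\int_\nu^T\one_\Gamma\zeta'\sigma\,dW$. The $\lambda$-derivative of
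$(X^{\lambda\zeta\one_\Gamma}_{\nu,T})^p$ is bounded in absolute value by
$(|I|+2\kappa)e^{|I|+\kappa}\le e^{2|I|+3\kappa}$, and $\E[e^{2|I|}|\FF_\nu]\le2e^{2\kappa}$. Therefore
\[
|V(\lambda_1)-V(\lambda_2)|\le2e^{5\kappa}|\lambda_1-\lambda_2| .
\]
So the values of $V$ at rational constants extend to a continuous random function on $[0,1]$, and
this function evaluated at any $\FF_\nu$-measurable $\lambda$ equals $V(\lambda)$. Since
$V(0)=1\le\xi\le V(1)$, the first point $\lambda^*$ at which it equals $\xi$ exists and is
$\FF_\nu$-measurable.

On $(\nu,T]$ take the constraint $\{0,\lambda^*\zeta\}$. Given the choice $\Gamma$ on $(0,\nu]$, the
supremum of $\E[X_T^p]$ over all continuations is $\E[\xi(X^\Gamma_\nu)^p]$. By Step 3,
$v(1)=2e^{d+q}/p$, and this value is not attained. So (b) fails.
\end{proof}

\subsection{An exact condition on the constraint}
We now fix the constraint and let the market vary. The implication from convexity is the kind of
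result that duality provides; the point is the converse.

\begin{theorem}\label{th:convex}
Let $0<p<1$ and let $C\subset\R^n$ be a closed set containing $0$. If $C$ is convex, an optimal strategy
exists in every It\^o market in which $v$ is finite. If $C$ is not convex, there is an It\^o market with
an equivalent local martingale measure in which $v$ is finite and no optimal strategy exists.
\end{theorem}

\begin{proof}
If $C$ is convex, then $\bar v=v(1)$ and Theorem~\ref{th:main}(ii) applies.

Let $C$ be non-convex. By the Bunt--Motzkin theorem \cite{De}, some point $x\notin C$ has two distinct
nearest points $y_0,y_1\in C$. Label them so that $k:=(1-p)x+py_1\neq0$. For $u\ge0$ put
$x_u=x+e^{-u}(y_1-x)$. By the equality case of the triangle inequality, $y_1$ is the only nearest point
to $x_u$ in $C$. Moreover,
\begin{equation}\label{eq:gap}
|y_0-x_u|^2-|y_1-x_u|^2=O(e^{-u}).
\end{equation}

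Let $B$ be an $n$-dimensional Brownian motion under a measure $\QQ$, with its augmented filtration. In
the clock $u=\log(T/(T-t))$, the process $\beta=\int(T-t)^{-1/2}dB$ is a Brownian motion on
$[0,\infty)$. Choose $0<\delta<\min(|k|,p|y_1-y_0|)$ and let
\[
\nu:=\inf\{u:\ |\beta_u-ku|\ge1+\delta u\}.
\]
This time is finite $\QQ$-a.s. Let $R=\beta$ up to the clock time $\nu$, and $dR=dB$ afterwards. Define
\[
\Lambda:=\SE\Big(\int(1-p)x_u'\,d\beta_u\Big)_\nu
\exp\Big(-\tfrac{p(1-p)}2\int_0^\nu\big(|x_u|^2-|y_1-x_u|^2\big)du\Big).
\]
For $\zeta\in\Ar$, written in the same clock,
\begin{equation}\label{eq:conv}
\Lambda(X^\zeta_\nu)^p=\SE\Big(\int\big((1-p)x_u+p\zeta_u\big)'d\beta_u\Big)_\nu
\exp\Big(-\tfrac{p(1-p)}2\int_0^\nu\big(|\zeta_u-x_u|^2-|y_1-x_u|^2\big)du\Big).
\end{equation}
The $\QQ$-expectation of this variable is at most $1$. Taking $\zeta=0$ shows that we may define
$d\PP=\Lambda\,d\QQ/\E_\QQ[\Lambda]$. By Girsanov's theorem $R$ is an It\^o market under $\PP$, and
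$\QQ$ is an equivalent local martingale measure. After $\nu$, $R$ is a $\PP$-local martingale, so by
Jensen's inequality trading after $\nu$ does not help. The problem is therefore to maximize the
$\QQ$-expectation of \eqref{eq:conv}.

For bounded deterministic $\zeta$, the expectation of the stochastic exponential in \eqref{eq:conv} is
the probability that $\nu<\infty$ when $\beta$ has drift $(1-p)x_u+p\zeta_u$. Let $\zeta=y_1$ until the
clock time $j$, and $\zeta=y_0$ afterwards. The drift tends to a point at distance
$p|y_1-y_0|>\delta$ from $k$, so this probability is $1$. By \eqref{eq:gap}, the expectation of
\eqref{eq:conv} tends to $1$ as $j\to\infty$.

The value $1$ could only be attained by $\zeta=y_1$ a.e.\ on $(0,\nu]$. The drift is then
$k+O(e^{-u})$. By the Cameron--Martin theorem, the law of $\beta$ on $[0,\infty)$ is equivalent to that
of a Brownian motion with drift $k$, for which $\nu=\infty$ has positive probability. So the expectation
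is less than $1$.
\end{proof}

\section{The Critical Exponential Moment: an Example}\label{sec:example}

For $p<0$, Theorem~\ref{th:main} needs no moment of $\theta$. For $0<p<1$ put
\[
\gamma_p:=\frac p{2(1-\sqrt p)^2}.
\]
This constant, written in terms of the conjugate exponent, appears in \cite{FMW} in connection with
bounded solutions of the unconstrained BSDE. We show that it is also the threshold for attainment
under closed constraints.

\begin{corollary}\label{co:moment}
Let $0<p<1$. In an It\^o market with $\E[\exp(\gamma_p\int_0^T|\theta|^2dt)]<\infty$, every constraint
has a finite value and admits an optimal strategy. For each $\gamma\in(0,\gamma_p)$ there is a Brownian
It\^o market with one stock and $\E[\exp(\gamma\int_0^T\theta^2dt)]<\infty$ in which some constraint
$\{0,y_t\}$ has a finite value and no optimal strategy.
\end{corollary}

\begin{proof}
Let $s=\sqrt p$, $\zeta\in\Ad$ and $a=\sigma'\zeta$. Then
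\begin{align*}
(X^\zeta_T)^p&=\SE(sa\cdot W)_T^s\exp\Big(\int_0^T\Big(p\,a'\theta-\frac{p(1-s)}2|a|^2\Big)dt\Big)\\
&\le\SE(sa\cdot W)_T^s\exp\Big((1-s)\gamma_p\int_0^T|\theta|^2dt\Big).
\end{align*}
By H\"older's inequality the unconstrained value is finite, so Theorem~\ref{th:main}(ii) applies.

For the example, take $n=m=1$ and $\sigma=1$, and choose $k$ with $\sqrt{2\gamma}<k<s/(1-s)$. In the clock
$u=\int_{T/2}^t(T-r)^{-1}dr$, the process $\beta=\int_{T/2}^\cdot(T-r)^{-1/2}dW_r$ is a Brownian motion
independent of $\FF_{T/2}$. Let $\nu=\inf\{u:\beta_u\le ku-1\}$. Put $\theta_t=(T-t)^{-1/2}$ from $T/2$
until the clock reaches $\nu$, and $\theta_t=0$ otherwise. Then $\int_0^T\theta^2dt=\nu$, and $\nu$ has
the density $(2\pi u^3)^{-1/2}\exp(-(1-ku)^2/(2u))$. Hence
\[
\E[e^{\gamma\nu}]<\infty,\qquad\PP(\nu>u)=\exp\big(-k^2u/2+o(u)\big).
\]
Hold $\zeta=(1+k)\theta$ until the clock time $u$, and the bond afterwards. On $\{\nu>u\}$,
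\[
\log X^\zeta_T=(1+k)(\beta_u+u)-\tfrac12(1+k)^2u\ge\tfrac12(1+k)^2u-(1+k).
\]
Our choice of $k$ gives $p(1+k)^2>k^2$. Letting $u\to\infty$, we find $\bar L_{T/2}=\infty$.
Theorem~\ref{th:market} now supplies the constraint.
\end{proof}

\section{Conclusions}

Under Assumptions~\ref{ass:defl} and~\ref{ass:C}, optimal CRRA strategies exist without continuous
prices, bounded coefficients or convex constraints. If relative risk aversion exceeds one, nothing more
is needed. If it is below one, a finite convexified value suffices, but a finite value alone does not.
In Brownian It\^o markets we have determined exactly when this failure can occur. For markets with jumps
and $0<p<1$ our condition is sufficient, and we do not claim that it is necessary.

\appendix
\section{Properties of the Opportunity Process and the Local Problem}\label{app}

\begin{proof}[Proof of Lemma~\ref{le:L}]
Define $L(S)$ by $L(S)/p=\esssup_{\zeta\in\Ar}\E[U(X^\zeta_{S,T})|\FF_S]$. The set $\Ar$ is stable under
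switching between two strategies on a predictable set. It is also stable under choosing, after $S$, among
countably many strategies according to an $\FF_S$-measurable partition. In particular the essential
supremum is the limit of an increasing sequence.

If $p>0$, then $L(S)\ge1$, and monotone convergence gives $\E[L(S)]\le p\,v(1)<\infty$. If $p<0$, put
$r=p/(p-1)\in(0,1)$. H\"older's inequality and $\E[D_TX^\zeta_{S,T}|\FF_S]\le D_S$ give
\[
1\ge L(S)\ge\big(\E[D_T^r|\FF_S]/D_S^r\big)^{1-p}.
\]
The process on the right has a strictly positive infimum. In both cases $0<L(S)<\infty$, so countable
pasting gives $\eps$-optimal strategies.

Conditioning on $\FF_\tau$ gives the inequality ``$\le$'' in \eqref{eq:dpp}, with $L(\cdot)$ in place of
$L$. Continuing after $\tau$ with an $\eps$-optimal strategy gives the reverse inequality. Taking
$\zeta=0$ shows that $L(\cdot)/p$ is a supermartingale family.

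Let $S_j\downarrow S$. By backward supermartingale convergence, $L(S_j)$ tends a.s.\ and in $L^1$ to an
$\FF_S$-measurable limit $L(S+)$, and $L(S+)/p\le L(S)/p$. If $\zeta$ is $\eps$-optimal at $S$, then
$U(X^\zeta_{S,T})$ is integrable and
\[
\E[U(X^\zeta_{S,T})|\FF_{S_j}]\le L(S_j)\,U(X^\zeta_{S,S_j}).
\]
Letting $j\to\infty$ and then $\eps\to0$ gives $L(S)/p\le L(S+)/p$. Hence $L(S+)=L(S)$. It follows that
$t\mapsto L(t)$ has a c\`adl\`ag version $L$. Approximating $S$ from above by finitely valued stopping
times shows that $L_S=L(S)$.
\end{proof}

The next proof uses the measurable projection and selection theorems \cite[Chapter 18]{AB} in the
following form. The projection on $\Omega\times[0,T]$ of a set in $\mathcal P\otimes\mathcal B(\R^n)$ is
measurable for the $\PP\otimes dA$-completion of $\mathcal P$, and there is a predictable process that
selects from the set a.e.\ on this projection. The scaling argument in Step 3 follows \cite{KK,NuL}.

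\begin{proof}[Proof of Proposition~\ref{pr:local}]
\emph{Step 1: $g\le\eta$ on $C$, a.e.} Otherwise, selection gives a bounded predictable $C$-valued
$\zeta$ with $g(\zeta)>\eta$ on a set of positive measure and $\zeta=0$ elsewhere. Since $g(\zeta)\ge0$,
we have $\zeta\in\Ar$.

If $p>0$, apply Lemma~\ref{le:drift} from time $0$ and from each of the successive times at which
$\zeta'\Delta R=-1$. These are a.s.\ finite in number, so $g(\zeta)\le\eta$ a.e., a contradiction.

If $p<0$, then $g(\zeta)$ lies between $0$ and a constant multiple of $|b|+|c|+\int1\wedge|x|^2F(dx)$, so
it is $A$-integrable. Thus $(X^\zeta)^p$ is a nonnegative $\PP_k$-local supermartingale on $[0,\tau_k]$,
and $\E_k[\Xi^{\zeta,0}_{\tau_k}]<\infty$. Lemma~\ref{le:drift} gives the same contradiction.

\emph{Step 2: no immediate arbitrage.} For a.e.\ $(\omega,t)$ there is no $y\notin\Nul$ with
\begin{equation}\label{eq:IA}
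F(y'x<0)=0,\qquad cy=0,\qquad y'b-\int y'\chi(x)F(dx)\ge0 .
\end{equation}
Otherwise, select a bounded predictable $y$ with these properties on a set of positive measure, and
put $y=0$ elsewhere. By the canonical representation of $R$, the process $y\cdot R$ is nondecreasing and
not identically zero. Then $X^{\lambda y}_T\ge1+\lambda\,(y\cdot R)_T$ for all $\lambda>0$, which
contradicts $\E[D_TX^{\lambda y}_T]\le1$.

\emph{Step 3: the maximum is attained.} Fix $(\omega,t)$ such that the conclusions of Steps 1 and 2 hold
and $C+\Nul$ is closed. Let $V$ be the linear span of $\Nul$ and $\{y\in C:g(y)>-\infty\}$. If $p>0$,
Step 1 and the subadditivity of $|\cdot|^p$ give $\int_{\{|x|>1\}}|y'x|^pF(dx)<\infty$ for all $y\in V$.
For either sign of $p$, the integrand in \eqref{eq:g} therefore has an integrable upper bound, locally
uniformly in $y\in V$. The set $\{y:F(y'x<-1)=0\}$ is closed and convex. So $g$ is concave on $V$ and, by
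Fatou's lemma, upper semicontinuous there. It is also invariant under translations by $\Nul$.

The set $Q=\{y\in V\cap\Nul^\perp:g(y)\ge0\}$ is closed and convex, and contains $0$. If it were
unbounded, it would contain a ray $\{\lambda y:\lambda\ge0\}$ with $y\neq0$. Then $F(y'x<0)=0$ and
\[
0\le\frac{g(\lambda y)}\lambda=y'b-\lambda\frac{1-p}2y'cy
+\int\Big(\frac{U(1+\lambda y'x)-U(1)}\lambda-y'\chi(x)\Big)F(dx).
\]
As $\lambda\uparrow\infty$, the integrand decreases to $-y'\chi(x)$. Monotone convergence gives
\eqref{eq:IA}, contrary to Step 2. Hence $Q$ is compact.

The orthogonal projection of $C$ on $\Nul^\perp$ is the closed set $(C+\Nul)\cap\Nul^\perp$. Its
intersection with $Q$ is compact, contains $0$, and contains the projection of every $y\in C$ with
$g(y)\ge0$. So $g$ attains its maximum over $C$.

\emph{Step 4: selection.} By the projection theorem, $\max_Cg$ coincides a.e.\ with a predictable
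process $\bar g$. Select $\zeta^*$ from $\{y\in C:g(y)=\bar g\}$, and put $\zeta^*=0$ on a predictable
null set containing the exceptional points.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed.,
Springer, 2006.

\bibitem{ADEH} P.~Artzner, F.~Delbaen, J.-M. Eber and D.~Heath, \emph{Coherent measures of risk},
Math. Finance \textbf{9} (1999).

\bibitem{CK} A.~\v Cern\'y and J.~Kallsen, \emph{On the structure of general mean-variance hedging
strategies}, Ann. Probab. \textbf{35} (2007).

\bibitem{CR} A.~\v Cern\'y and J.~Ruf, \emph{On integrability of local utility maximizing strategies},
arXiv:2610.17915 (2026).

\bibitem{CH} P.~Cheridito and Y.~Hu, \emph{Optimal consumption and investment in incomplete markets
with general constraints}, Stoch. Dyn. \textbf{11} (2011).

\bibitem{CMS} C.~S. Chou, P.-A. Meyer and C.~Stricker, \emph{Sur les int\'egrales stochastiques de
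processus pr\'evisibles non born\'es}, S\'eminaire de Probabilit\'es XIV, Springer, 1980.

\bibitem{CHI} D.~Cuoco, H.~He and S.~Isaenko, \emph{Optimal dynamic trading strategies with risk
limits}, Oper. Res. \textbf{56} (2008).

\bibitem{CS} C.~Czichowsky and M.~Schweizer, \emph{Closedness in the semimartingale topology for spaces
of stochastic integrals with constrained integrands}, S\'eminaire de Probabilit\'es XLIII, Springer, 2011.

\bibitem{DS} F.~Delbaen and W.~Schachermayer, \emph{A simple counterexample to several problems in the
theory of asset pricing}, Math. Finance \textbf{8} (1998).

\bibitem{De} F.~Deutsch, \emph{Best Approximation in Inner Product Spaces}, Springer, 2001.

\bibitem{FMW} C.~Frei, M.~Mocha and N.~Westray, \emph{BSDEs in utility maximization with BMO market
price of risk}, Stochastic Process. Appl. \textbf{122} (2012).

\bibitem{HIM} Y.~Hu, P.~Imkeller and M.~M\"uller, \emph{Utility maximization in incomplete markets},
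Ann. Appl. Probab. \textbf{15} (2005).

\bibitem{HLT} Y.~Hu, G.~Liang and S.~Tang, \emph{Utility maximization in constrained and unbounded
financial markets: applications to indifference valuation, regime switching, consumption and
Epstein--Zin recursive utility}, arXiv:1707.00199.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed.,
Springer, 2003.

\bibitem{KK} I.~Karatzas and C.~Kardaras, \emph{The num\'eraire portfolio in semimartingale financial
models}, Finance Stoch. \textbf{11} (2007).

\bibitem{Ka} C.~Kardaras, \emph{On the closure in the Emery topology of semimartingale wealth-process
sets}, Ann. Appl. Probab. \textbf{23} (2013).

\bibitem{KS99} D.~Kramkov and W.~Schachermayer, \emph{The asymptotic elasticity of utility functions and
optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{9} (1999).

\bibitem{KS03} D.~Kramkov and W.~Schachermayer, \emph{Necessary and sufficient conditions in the problem
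of optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{13} (2003).

\bibitem{LZ} K.~Larsen and G.~\v Zitkovi\'c, \emph{On utility maximization under convex portfolio
constraints}, Ann. Appl. Probab. \textbf{23} (2013).

\bibitem{Me} P.-A. Meyer, \emph{Martingales and Stochastic Integrals I}, Lecture Notes in Math. 284,
Springer, 1972.

\bibitem{MW} M.~Mocha and N.~Westray, \emph{Quadratic semimartingale BSDEs under an exponential moments
condition}, arXiv:1101.2582 (2011).

\bibitem{MPR} S.~Moreno-Bromberg, T.~A. Pirvu and A.~R\'eveillac, \emph{CRRA utility maximization under
risk constraints}, arXiv:1106.1702 (2011).

\bibitem{Mo} M.-A. Morlais, \emph{Quadratic BSDEs driven by a continuous martingale and applications to
the utility maximization problem}, Finance Stoch. \textbf{13} (2009).

\bibitem{NuO} M.~Nutz, \emph{The opportunity process for optimal consumption and investment with power
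utility}, Math. Financ. Econ. \textbf{3} (2010).

\bibitem{NuB} M.~Nutz, \emph{The Bellman equation for power utility maximization with semimartingales},
Ann. Appl. Probab. \textbf{22} (2012).

\bibitem{NuL} M.~Nutz, \emph{Power utility maximization in constrained exponential L\'evy models},
Math. Finance \textbf{22} (2012); arXiv:0912.1885.

\bibitem{SC} A.~N. Shiryaev and A.~S. Cherny, \emph{Vector stochastic integrals and the fundamental
theorems of asset pricing}, Proc. Steklov Inst. Math. \textbf{237} (2002).

\bibitem{TS} K.~Takaoka and M.~Schweizer, \emph{A note on the condition of no unbounded profit with
bounded risk}, Finance Stoch. \textbf{18} (2014).

\end{thebibliography}

\end{document}
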